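# Dependent Record Subtyping without Renormalization, and a Lower Bound for Singletons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Hu recently proved that, in Martin-Löf type theory with cumulative universes and contravariant Π types, subtyping can be decided by normalizing both types once and comparing the results. Their proof uses the fact that narrowing a context preserves the shape of η-long normal forms. This fails for records with width subtyping, and they leave Σ types and records open.

We extend their theorem to dependent records with η and with width, depth and permutation subtyping, together with a top type. A well-formed type is a subtype of another exactly when their normal forms pass a comparison that uses no context, performs no evaluation, and takes time linear in their size. We then add singleton types. Subtyping and type checking remain decidable, but normal forms can no longer be compared in primitive recursive time, even when only one singleton occurs. The proofs are on paper and have not been mechanized.

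## 1 Introduction

A checker for dependent types with subtyping must decide judgments of the form $\Pi(x{:}A).B\subseteq\Pi(x{:}A').B'$. The contravariant rule asks for $A'\subseteq A$, and for $B\subseteq B'$ under $x:A'$. If both Π types are already normal, then $B$ was normalized under $x:A$, which is the wrong assumption. The direct remedy is to normalize again beneath every binder.

Jiang and Hu [2026] showed that this is unnecessary when subtyping is generated by cumulativity and the Π rule. In their system, narrowing changes only the annotations on λ-abstractions, so a comparison that ignores annotations is sound and complete. They ask whether the result scales to Σ types and records. They single out width subtyping as the difficult case, because it changes which fields η-expansion produces.

We answer this question, and we exhibit a feature to which the result cannot extend. Let $\mathsf R$ be Martin-Löf type theory (MLTT) with cumulative universes, natural numbers with large elimination, contravariant Π types, dependent records and a top type, with η-laws for the last three. Let $\mathsf{RS}$ be $\mathsf R$ with singleton types, which express manifest record fields. In both systems, λ-abstractions and record values carry type annotations. Our contributions are the following.

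1. **Renormalization-free subtyping for $\mathsf R$** (Theorem 6.5). For well-formed types $A,B$ in $\Gamma$,
$$\Gamma\vdash A\subseteq B\iff \mathrm{nf}_\Gamma A\preccurlyeq\mathrm{nf}_\Gamma B,$$
where $\preccurlyeq$ is a relation on raw syntax that is decidable in linear time. Without records and the top type, $\preccurlyeq$ is the comparison of Jiang and Hu.
2. **Decidability for $\mathsf R$ and $\mathsf{RS}$** (Theorems 4.5, 5.1 and 5.2). Both systems have normalization, principal types, and decidable subtyping and type checking. For $\mathsf{RS}$, the subtyping algorithm renormalizes.
3. **A lower bound for $\mathsf{RS}$** (Theorem 7.1). No algorithm decides subtyping between closed normal types within a time bound definable in $\mathsf R$. This holds already for inputs containing a single singleton.

Section 2 explains the ideas. Section 3 defines the systems, Section 4 proves normalization, and Section 5 derives the type checker. Section 6 proves the main theorem and Section 7 the lower bound. Sections 8 and 9 cover related work and conclude.

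## 2 An Overview by Examples

### 2.1 Narrowing deletes fields

Let $R_{ab}=\{a:\mathsf{Nat},b:\mathsf{Nat}\}$ and $R_a=\{a:\mathsf{Nat}\}$, so that $R_{ab}\subseteq R_a$. Omitting annotations on record values, we have
$$\Pi(f:R_{ab}\to\mathsf U_0).\ f\,\langle a{=}0,b{=}0\rangle\ \subseteq\ \Pi(f:R_a\to\mathsf U_0).\ f\,\langle a{=}0\rangle .$$
Indeed, the output types are compared under $f:R_a\to\mathsf U_0$, and the two arguments are η-equal at $R_a$. Both sides are normal, yet their output types differ by more than annotations.

Our algorithm compares record values only on the fields they share. It also lets $\star$, the normal form at the top type, match anything. The resulting relation $\asymp$ is not transitive:
$$\langle a{=}0,b{=}0\rangle\asymp\langle a{=}0\rangle\asymp\langle a{=}0,b{=}1\rangle .$$

### 2.2 Meets of contexts

The algorithm reaches pairs of subterms that were normalized in different contexts $\Gamma_1,\Gamma_2$ and must be compared in a third context $\Delta$. At a Π binder, $\Delta$ takes the declaration from the supertype. At a record binder, it takes the one from the subtype. So $\Delta$ may differ from both.

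It is not enough to know that $\Delta$ is narrower than both. The types $f\langle a{=}0,b{=}0\rangle$ and $f\langle a{=}0,b{=}1\rangle$ are normal and incompatible under $f:R_{ab}\to\mathsf U_0$, but equal under $f:R_a\to\mathsf U_0$. The invariant we need is that, on each shared variable, $\Delta$ agrees with *one* of the two contexts. We show that this property propagates through normal forms. It forces the fields that matter in $\Delta$ to be exactly those present on both sides.

### 2.3 Singletons make narrowing compute

Narrowing $x:\mathsf{Nat}$ to the singleton type of a numeral unblocks every recursor stuck on $x$. A comparison of normal types can then require running an arbitrary program of the theory. This gives the lower bound.

## 3 MLTT with Records, Top and Singletons

Sections 3–5 are written for $\mathsf{RS}$. Deleting the singleton clauses gives the definitions and proofs for $\mathsf R$.

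### 3.1 Syntax

$$\begin{aligned}M,N,A,B,C,F::={}&x\mid\mathsf U_i\mid\mathsf{Nat}\mid0\mid\mathsf{suc}\,M\mid\mathsf{rec}(x.A,M_z,y\,r.M_s,N)\\ \mid{}&\Pi(x{:}A).B\mid\lambda(x{:}A).M\mid M\,N\mid\top\mid\star\\ \mid{}&\{\Theta\}\mid\langle\theta\rangle_\Theta\mid M.\ell\mid\mathsf S_A(M)\end{aligned}$$

Terms are taken up to renaming of bound variables, and substitution is a meta-level operation.

A *signature* $\Theta=(x_\ell:F_\ell)_{\ell\in L}$ is indexed by a list $L$ of distinct labels, and $x_\ell$ is bound in the later entries. Its part before $\ell$ is $\Theta_{<\ell}$. Decorations carry over, so $\Theta'$ has labels $L'$ and field types $F'_\ell$. When two signatures are compared, equal labels bind the same variable and distinct labels bind distinct variables.

A *tuple* $\theta=(\theta_\ell)_{\ell\in L}$ also serves as a substitution for the $x_\ell$. We write $M.{*}$ for the tuple of projections of $M$.

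### 3.2 Judgments

The judgments are $\vdash\Gamma$, $\Gamma\vdash M:A$, $\Gamma\vdash M\approx M':A$ and $\Gamma\vdash A\subseteq B$. We omit the ambient context, which is always required to be well formed. A *type* is a term of some $\mathsf U_i$, and $A\approx B$ means $A\approx B:\mathsf U_i$ for some $i$. A context is well formed if each declaration is a type in the preceding part. We abbreviate:

- $\Theta:\mathsf U_i$ for $\Theta_{<\ell}\vdash F_\ell:\mathsf U_i$ for all $\ell$;
- $\theta:\Theta$ for $\theta_\ell:F_\ell[\theta]$ for all $\ell$;
- $\theta\approx\theta':\Theta$ for $\theta_\ell\approx\theta'_\ell:F_\ell[\theta]$ for all $\ell$.

The last two notations also apply to substitutions for a context.

*Typing.* The axioms are $x:\Gamma(x)$, $\mathsf U_i:\mathsf U_{i+1}$, $\mathsf{Nat}:\mathsf U_0$, $\top:\mathsf U_0$, $0:\mathsf{Nat}$ and $\star:\top$. The other rules are as follows.

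- If $A:\mathsf U_i$ and $x{:}A\vdash B:\mathsf U_i$, then $\Pi(x{:}A).B:\mathsf U_i$. If also $x{:}A\vdash M:B$, then $\lambda(x{:}A).M:\Pi(x{:}A).B$.
- If $M:\Pi(x{:}A).B$ and $N:A$, then $M\,N:B[N]$.
- If $\Theta:\mathsf U_i$, then $\{\Theta\}:\mathsf U_i$. If also $\theta:\Theta$, then $\langle\theta\rangle_\Theta:\{\Theta\}$.
- If $M:\{\Theta\}$ and $\ell\in L$, then $M.\ell:F_\ell[M.{*}]$.
- If $N:\mathsf{Nat}$, then $\mathsf{suc}\,N:\mathsf{Nat}$. If also $x{:}\mathsf{Nat}\vdash A:\mathsf U_i$, $M_z:A[0]$ and $y{:}\mathsf{Nat},r{:}A[y]\vdash M_s:A[\mathsf{suc}\,y]$, then $\mathsf{rec}(x.A,M_z,y\,r.M_s,N):A[N]$.
- If $A:\mathsf U_i$ and $M:A$, then $\mathsf S_A(M):\mathsf U_i$.
- (Self) If $M:A$, then $M:\mathsf S_A(M)$.
- (Sub) If $M:A$ and $A\subseteq B$, then $M:B$.

*Equivalence.* The relation $\approx$ is reflexive on typed terms, symmetric, transitive and closed under subsumption. Each term former has its congruence rule, which retains the typing premises for the left-hand side. The β-rules are the usual ones for application and recursion, together with $\langle\theta\rangle_\Theta.\ell\approx\theta_\ell:F_\ell[\theta]$, each under the premises that type its parts. The η-rules are:

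- If $M,M':\Pi(x{:}A).B$ and $x{:}A\vdash M\,x\approx M'x:B$, then $M\approx M':\Pi(x{:}A).B$.
- If $M,M':\{\Theta\}$ and $M.{*}\approx M'.{*}:\Theta$, then $M\approx M':\{\Theta\}$.
- If $M:\top$, then $M\approx\star:\top$.
- If $M:\mathsf S_A(N)$, then $M\approx N:\mathsf S_A(N)$.

*Subtyping.* Every rule has the additional premises that both sides of its conclusion are types. Subtyping contains $\approx$, is transitive, and satisfies $A\subseteq\top$, $\mathsf S_A(M)\subseteq A$, and $\mathsf U_i\subseteq\mathsf U_j$ for $i\le j$. The remaining rules are
$$\frac{A'\subseteq A\qquad x{:}A'\vdash B\subseteq B'}{\Pi(x{:}A).B\subseteq\Pi(x{:}A').B'}\qquad\frac{L'\subseteq L\qquad\Theta\vdash F_\ell\subseteq F'_\ell\ \ (\ell\in L')}{\{\Theta\}\subseteq\{\Theta'\}}\qquad\frac{A\subseteq B\qquad z{:}A\vdash z\approx N:B}{A\subseteq\mathsf S_B(N)}.$$

Here $L'\subseteq L$ is inclusion of sets, so the record rule covers width, depth and permutation. A Σ type is a record with two fixed labels, and the covariant Σ rule is an instance of the record rule.

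### 3.3 Syntactic Properties

For well-formed contexts, $\Delta\supseteq\Gamma$ means that $\Delta$ contains all declarations of $\Gamma$. We say that $\Delta$ *refines* $\Gamma$ if every variable $x$ of $\Gamma$ is declared in $\Delta$ and $\Delta\vdash\Delta(x)\subseteq\Gamma(x)$.

**Lemma 3.1.**

1. Judgments are preserved by weakening and by well-typed substitution. In particular, they pass to any refining context (*narrowing*).
2. If a Π, record or singleton type is well typed, the premises of its formation rule hold for some $i$.
3. The terms in a derivable judgment have the stated type, and the types in it are well formed.
4. If $\Gamma\vdash M\approx M':A$ and $\Delta\vdash\sigma\approx\sigma':\Gamma$, then $\Delta\vdash M\sigma\approx M'\sigma':A\sigma$.

*Proof.* Part 1 is the usual induction on derivations. For part 2, skip any final uses of (Self) and (Sub).

Next, let $\Gamma\vdash B:\mathsf U_i$, and let $\sigma\approx\sigma'$ both be well typed. Apply the closed term $\lambda\Gamma.B$ to the entries of $\sigma$ and of $\sigma'$. Congruence and β give $B\sigma\approx B\sigma':\mathsf U_i$. This fact and narrowing supply the conversions needed to prove part 3 by induction on derivations. Part 4 then follows by applying $\lambda\Gamma.M\approx\lambda\Gamma.M'$ in the same way. ∎

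## 4 Normalization and its Soundness and Completeness

### 4.1 Tagged Terms and the Normalizer

Normalization depends on the types of variables. As in normalization by evaluation [Abel 2013], we attach these types to the variables. A *tagged term* is a term in which every free variable occurs as an *atom* $x^A$, whose tag $A$ is again a tagged term. Substitution leaves atoms alone. A declarative judgment about tagged terms is the judgment obtained by erasing all tags.

For a signature $\Theta$, let $\rho_\Theta$ send $x_\ell$ to $x_\ell^{F_\ell[\rho_\Theta]}$. Define $\rho_\Gamma$ for a context likewise.

A *frame* $E$ is $\square\,N$, $\square.\ell$ or $\mathsf{rec}(x.A,M_z,y\,r.M_s,\square)$. A *path* $p$ is an atom, or a variable in the untagged setting, under zero or more frames. A term is *canonical* if it is headed by a type former, $0$, $\mathsf{suc}$, $\star$, λ or $\langle-\rangle$.

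The following equations define partial computable functions. Weak-head normalization unfolds paths of singleton type, following Stone and Harper [2006].

- $\mathrm{wh}\,M=M$ for canonical $M$, and $\mathrm{wh}(x^A)=\mathrm{unf}(x^A)$.
- $\mathrm{wh}(E[M])=\mathrm{wh}\,M'$ if $E[\mathrm{wh}\,M]$ is a β-redex with contractum $M'$.
- $\mathrm{wh}(E[M])=\mathrm{unf}(E[\mathrm{wh}\,M])$ if $\mathrm{wh}\,M$ is a path.
- $\mathrm{unf}\,p=\mathrm{wh}\,N$ if $\mathrm{wh}(\mathrm{ty}\,p)=\mathsf S_B(N)$, and $\mathrm{unf}\,p=p$ if $\mathrm{wh}(\mathrm{ty}\,p)$ has any other value.
- $\mathrm{ty}(x^A)=A$ and $\mathrm{ty}(\mathsf{rec}(x.A,\dots,p))=A[p]$.
- $\mathrm{ty}(p\,N)=C[N]$ if $\mathrm{wh}(\mathrm{ty}\,p)=\Pi(x{:}B).C$.
- $\mathrm{ty}(p.\ell)=F_\ell[p.{*}]$ if $\mathrm{wh}(\mathrm{ty}\,p)=\{\Theta\}$ and $\ell\in L$.

The normal form $\mathrm{nf}\,A$ of a type and the normal form $\mathrm{nf}^AM$ of a term are untagged. All bound names below are fresh, and $\mathrm{nf}\,\Theta=(x_\ell:\mathrm{nf}(F_\ell[\rho_\Theta]))_\ell$.

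| $\mathrm{wh}\,A$ | $\mathrm{nf}\,A$ | $\mathrm{nf}^AM$ |
|---|---|---|
| $\top$ | $\top$ | $\star$ |
| $\mathsf U_i$ | $\mathsf U_i$ | $\mathrm{nf}\,M$ |
| $\mathsf{Nat}$ | $\mathsf{Nat}$ | $0$, $\mathsf{suc}(\mathrm{nf}^{\mathsf{Nat}}N)$ or $\mathrm{ne}\,p$, as $\mathrm{wh}\,M$ is $0$, $\mathsf{suc}\,N$ or $p$ |
| $p$ | $\mathrm{ne}\,p$ | $\mathrm{ne}(\mathrm{wh}\,M)$ |
| $\Pi(x{:}B).C$ | $\Pi(x{:}\mathrm{nf}\,B).\mathrm{nf}(C[x^B])$ | $\lambda(x{:}\mathrm{nf}\,B).\mathrm{nf}^{C[x^B]}(M\,x^B)$ |
| $\{\Theta\}$ | $\{\mathrm{nf}\,\Theta\}$ | $\langle(\mathrm{nf}^{F_\ell[M.*]}(M.\ell))_\ell\rangle_{\mathrm{nf}\,\Theta}$ |
| $\mathsf S_B(N)$ | $\mathsf S_{\mathrm{nf}\,B}(\mathrm{nf}^BN)$ | $\mathrm{nf}^BM$ |

On paths, put $\mathrm{ne}(x^A)=x$ and $\mathrm{ne}(p.\ell)=(\mathrm{ne}\,p).\ell$. If $\mathrm{wh}(\mathrm{ty}\,p)=\Pi(x{:}B).C$, put $\mathrm{ne}(p\,N)=(\mathrm{ne}\,p)(\mathrm{nf}^BN)$. Finally, with $\hat y=y^{\mathsf{Nat}}$, the value of $\mathrm{ne}$ on $\mathsf{rec}(x.A,M_z,y\,r.M_s,p)$ is
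$$\mathsf{rec}\big(x.\mathrm{nf}(A[x^{\mathsf{Nat}}]),\ \mathrm{nf}^{A[0]}M_z,\ y\,r.\mathrm{nf}^{A[\mathsf{suc}\,\hat y]}(M_s[\hat y,r^{A[\hat y]}]),\ \mathrm{ne}\,p\big).$$

Call a path *exposed* if it is an atom, or is $E[q]$ with $\mathrm{wh}\,q=q$. On exposed paths, $\mathrm{wh}$ and $\mathrm{unf}$ agree. By induction on computations, every path returned by $\mathrm{wh}$ is exposed and fixed by $\mathrm{unf}$. Hence $\mathrm{wh}$ is idempotent.

Write $M\equiv N$ if $\mathrm{wh}\,M$ and $\mathrm{wh}\,N$ are equal or both undefined. This relation is preserved by frames, and it relates a β-redex to its contractum.

### 4.2 The Logical Relation

We use a Kripke logical relation in the style of Abel and Scherer [2012] and Abel, Öhman and Vezzosi [2018]. It needs two abbreviations:

- $M\Downarrow w:A$ means that $\mathrm{wh}\,M=w$ and $M\approx w:A$.
- $p\doteq p':A$ means that $\mathrm{ne}\,p=\mathrm{ne}\,p'=W$ for some $W$ with $p\approx W:A$ and $p'\approx W:A$.

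By recursion on $i$, we inductively define $\Gamma\Vdash_iA\sim A'$ on tagged terms, together with an element relation $\Gamma\Vdash M\sim M':A$. Every clause requires, in $\Gamma$,
$$A\approx A':\mathsf U_i,\qquad A\Downarrow A_0:\mathsf U_i,\qquad A'\Downarrow A'_0:\mathsf U_i.$$
Related elements must always satisfy $M\approx M':A$. Below, $\Delta$ ranges over all $\Delta\supseteq\Gamma$.

1. $A_0=A'_0=\top$. There is no further condition on elements.
2. $A_0=A'_0=\mathsf U_j$ with $j<i$. Elements satisfy $\Gamma\Vdash_jM\sim M'$.
3. $A_0=A'_0=\mathsf{Nat}$. Elements are related inductively: $M\Downarrow w:\mathsf{Nat}$ and $M'\Downarrow w':\mathsf{Nat}$, where $w,w'$ are both $0$, or successors of related elements, or paths with $w\doteq w':\mathsf{Nat}$.
4. $A_0,A'_0$ are paths with $A_0\doteq A'_0:\mathsf U_i$. Elements satisfy $M\Downarrow p:A$, $M'\Downarrow p':A$ and $p\doteq p':A$.
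5. $A_0=\Pi(x{:}B).C$ and $A'_0=\Pi(x{:}B').C'$, where $\Delta\Vdash_iB\sim B'$, and $\Delta\Vdash_iC[N]\sim C'[N']$ whenever $\Delta\Vdash N\sim N':B$. Elements satisfy $\Delta\Vdash M\,N\sim M'N':C[N]$ for all such $N,N'$.
6. $A_0=\{\Theta\}$ and $A'_0=\{\Theta'\}$ have the same list of labels, and $\Delta\Vdash_iF_\ell[\theta]\sim F'_\ell[\theta']$ whenever $\Delta\Vdash\theta\sim\theta':\Theta_{<\ell}$. Here tuples are related if $\theta_m\sim\theta'_m:F_m[\theta]$ for every label $m$. Elements satisfy $M.{*}\sim M'.{*}:\Theta$.
7. $A_0=\mathsf S_B(N)$ and $A'_0=\mathsf S_{B'}(N')$, where $\Gamma\Vdash_iB\sim B'$ and $N\sim N':B$. Elements satisfy $M\sim N:B$ and $M'\sim N:B$.

The element relations used in a premise are those supplied by earlier premises. Formally, one inductively generates quadruples of a context, two types and their element relation, working in ordinary set theory.

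We drop the subscript $i$ to mean "for some $i$". A type is *reducible* if $A\sim A$, and $\Vdash M:A$ means $M\sim M:A$.

The *rank* of a reducible type is the least ordinal height of a derivation of $A\sim A$. Its *components* are $B$ and $C[N]$ with $\Vdash N:B$ in clause 5, $F_\ell[\theta]$ with $\Vdash\theta:\Theta_{<\ell}$ in clause 6, and $B$ in clause 7. Components have smaller rank. Ranks are added using the natural sum of ordinals.

**Lemma 4.1 (Basic properties).**

1. The element relation depends only on $\Gamma$ and $A$. Also $\Vdash_i$ is contained in $\Vdash_j$ for $i\le j$.
2. The type and element relations are partial equivalence relations (PERs), as is the tuple relation of a reducible record type. Related types have the same element relation.
3. All these relations are preserved by weakening, which does not increase rank.
4. (Expansion) If $\Vdash N:A$, $M\approx N:A$ and $M\equiv N$, then $M\sim N:A$.

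*Proof.* Each part is by induction on the level and then on the derivation for the type.

For part 1, $\mathrm{wh}\,A$ determines the clause, and the condition on elements mentions only left-hand data. Every clause remains valid at a higher level.

For part 2, consider clause 5. The element relation of $C[N]\sim C'[N']$ is determined by $N$, by part 1. It is also determined by $N'$, by the induction hypothesis. It is therefore constant on each equivalence class of arguments. Symmetry now follows by exchanging $N$ and $N'$. Transitivity follows by composing the instances at $(N,N)$ and $(N,N')$. In clause 6, repeat this argument along $L$. In clause 7, both types have the class of $N$ as their set of elements. Clause 2 uses the induction on levels, and the other clauses use determinacy of $\mathrm{wh}$ and $\mathrm{ne}$.

Part 3 holds because these functions do not consult the context.

For part 4, clauses 1–4 inspect a term only through $\mathrm{wh}$ and $\approx$. In clause 5, the induction hypothesis gives $M\,P\sim N\,P\sim N\,P'$ for related arguments $P,P'$. In clause 6, it gives $N.\ell\sim M.\ell:F_\ell[N.{*}]$. In clause 7, apply it at $B$. ∎

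**Lemma 4.2 (Realizability).** Let $\Gamma\Vdash_iA\sim A'$.

1. $\mathrm{nf}\,A$ and $\mathrm{nf}\,A'$ are defined and equal, and $A\approx\mathrm{nf}\,A:\mathsf U_i$.
2. If $M\sim M':A$, then $\mathrm{nf}^AM$ and $\mathrm{nf}^{A'}M'$ are defined and equal, and $M\approx\mathrm{nf}^AM:A$.
3. If $p,p'$ are exposed, $\mathrm{ty}\,p=A$, $\mathrm{ty}\,p'=A'$ and $p\doteq p':A$, then $p\sim p':A$.

*Proof.* We prove the three parts together, by induction on $i$ and then on the derivation. Outside clause 7, the paths in part 3 are fixed by $\mathrm{wh}$. Clauses 1–4 then follow from the definitions, using the induction on levels for universes and an inner induction for $\mathsf{Nat}$.

*Clause 5.* Part 3 for $B\sim B'$ gives $x^B\sim x^{B'}:B$ in $\Gamma,x{:}B$. Apply parts 1 and 2 to $C[x^B]\sim C'[x^{B'}]$ and to $M\,x^B\sim M'x^{B'}$. Congruence, β and η give parts 1 and 2 for $A$.

For part 3, let $N\sim N':B$ in some $\Delta$. Part 2 for $B$ gives $p\,N\doteq p'N':C[N]$. These paths are exposed and have types $C[N]$ and $C'[N']$, so the induction hypothesis relates them.

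*Clause 6.* Proceeding along $L$, part 3 gives $\rho_\Theta\sim\rho_{\Theta'}:\Theta_{<\ell}$ in $\Gamma,\Theta_{<\ell}$. Part 1 for the field types then gives part 1 for $A$. For part 2, apply the induction hypothesis to each projection, and use congruence and $M\approx\langle M.{*}\rangle_\Theta$.

For part 3, suppose the projections of $p,p'$ before $\ell$ are related. Then $F_\ell[p.{*}]\sim F'_\ell[p'.{*}]$ is a premise of the clause. These are the types of $p.\ell$ and $p'.\ell$, so those paths are related too.

*Clause 7.* Part 1 follows from parts 1 and 2 for $B$. For part 2, the induction hypothesis gives a common normal form $W$ with $W\approx M\approx N:B$. By (Self) and conversion, $W:A$, and singleton η gives $M\approx W:A$. For part 3, we have $p\equiv N$ and $p\approx N:B$, so $p\sim N:B$ by expansion. Likewise $p'\sim N'\sim N:B$. ∎

### 4.3 The Model of Subtyping

We define $\Gamma\Vdash A\sqsubseteq B$ inductively. It requires that $A,B$ are reducible and that $\Gamma\vdash A\subseteq B$. It also requires one of the following, where $A_0=\mathrm{wh}\,A$, $B_0=\mathrm{wh}\,B$, and $\Delta$ ranges over all $\Delta\supseteq\Gamma$.

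- (top) $B_0=\top$.
- (base) $A_0=\mathsf U_i$ and $B_0=\mathsf U_j$ with $i\le j$; or $A\sim B$, and $A_0,B_0$ are both $\mathsf{Nat}$ or both paths.
- (fun) $A_0=\Pi(x{:}A_1).A_2$, $B_0=\Pi(x{:}B_1).B_2$, $B_1\sqsubseteq A_1$, and $\Delta\Vdash A_2[N]\sqsubseteq B_2[N]$ whenever $\Delta\Vdash N:B_1$.
- (rcd) $A_0=\{\Theta\}$, $B_0=\{\Theta'\}$, $L'\subseteq L$, and $\Delta\Vdash F_\ell[\theta]\sqsubseteq F'_\ell[\theta]$ whenever $\ell\in L'$ and $\Delta\Vdash\theta:\Theta$.
- (left) $A_0=\mathsf S_C(N)$ and $C\sqsubseteq B$.
- (right) $B_0=\mathsf S_C(N)$, $A\sqsubseteq C$, and $\Delta\Vdash M\sim N:C$ whenever $\Delta\Vdash M:A$.

Weakening preserves $\sqsubseteq$ without increasing the height of derivations.

**Lemma 4.3.**

1. If $A\sqsubseteq B$ and $M\sim M':A$, then $M\sim M':B$.
2. If $A\sim B$, then $A\sqsubseteq B$.
3. If $A\sqsubseteq B\sqsubseteq C$, then $A\sqsubseteq C$.

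*Proof.* Part 1 is by induction on $A\sqsubseteq B$. Declarative subsumption gives $M\approx M':B$, which settles (top). Lemma 4.1 settles (base). In (fun), move the arguments from $B_1$ to $A_1$ and the results from $A_2[N]$ to $B_2[N]$. In (rcd), use the premises at $\theta=M.{*}$. In (left), $M\sim M'$ holds at the underlying type of the singleton. In (right), combine the induction hypothesis with the last premise.

Part 2 is by induction on the sum of the ranks. Use the clause matching the common head. For singletons, apply (left) to the induction hypothesis and then apply (right).

Part 3 is by induction on the sum of the three ranks. Take the first applicable case.

- If the second derivation ends in (top), use (top).
- If it ends in (right), with $\mathrm{wh}\,C=\mathsf S_D(N)$, then $A\sqsubseteq D$ by induction. Part 1 supplies the last premise of (right).
- If the first derivation ends in (left), use the induction hypothesis and (left).
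- If $\mathrm{wh}\,B=\mathsf S_D(N)$, the derivations must now end in (right) and (left). So $A\sqsubseteq D\sqsubseteq C$, and the induction hypothesis applies.
- Otherwise both end in (base), both in (fun), or both in (rcd). The first case is immediate. In (fun), part 1 makes an argument for $C$ an argument for $B$ and $A$. In (rcd), it makes a tuple for $A$ restrict to tuples for $B$ and $C$. In either case the premises relate components of the three types, so they compose by induction. ∎

### 4.4 Soundness and Completeness

Write $\Delta\Vdash\sigma\sim\sigma':\Gamma$ if, for each $x{:}A$ in $\Gamma$, we have $A\sigma\sim A\sigma'$ and $\sigma x\sim\sigma'x:A\sigma$ in $\Delta$. This is a PER, and related substitutions erase to equivalent ones.

**Theorem 4.4 (Fundamental theorem).** Let $\Delta\Vdash\sigma\sim\sigma':\Gamma$.

1. If $\Gamma\vdash M\approx M':A$, then $A\sigma\sim A\sigma'$ and $M\sigma\sim M'\sigma':A\sigma$. The same holds with $M'=M$ if $\Gamma\vdash M:A$.
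2. If $\Gamma\vdash A\subseteq B$, then $A\sigma\sim A\sigma'$, $B\sigma\sim B\sigma'$ and $A\sigma\sqsubseteq B\sigma$.

*Proof.* We use induction on derivations, for all $\Delta,\sigma,\sigma'$ at once. The declarative side conditions of the logical relation follow from the rules and Lemma 3.1. A typing rule for a term former is treated as the diagonal case of its congruence rule.

*Structural rules.* Variables hold by assumption. Symmetry and transitivity use Lemma 4.1(2), with the induction hypothesis also taken at $(\sigma',\sigma)$ or $(\sigma,\sigma)$. Subsumption is Lemma 4.3(1).

*Formation.* Extend $\sigma,\sigma'$ by related arguments or tuples. The induction hypotheses are then the premises of the corresponding clause.

*Introduction.* The rules for $0$, $\mathsf{suc}$ and $\star$, and the rule (Self), follow directly from clauses 3, 1 and 7. For λ-abstractions applied to related arguments, the induction hypothesis relates the contracta, so expansion relates the applications. For record values, it relates the two tuples. Expansion relates each tuple to the projections of its record, and the tuple relation is a PER.

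*Application, projection and η.* These cases unfold clauses 1, 5, 6 and 7. For function η, extend the substitutions by the related arguments.

*Recursion.* Let $E,E'$ be the two recursor frames after substitution, with motives $P,P'$. The induction hypothesis gives $P[N]\sim P'[N']$ for all $N\sim N':\mathsf{Nat}$. We show $E[N]\sim E'[N']:P[N]$ by an inner induction on $N\sim N'$. By idempotence of $\mathrm{wh}$ and expansion, we may replace $N,N'$ by their weak-head normal forms.

- For $0$, use the premise for $M_z$ and expansion.
- For successors, instantiate the premise for $M_s$ with the predecessors and the recursive results, and use expansion.
- For paths, instantiate the premises with the fresh atoms used in the definition of $\mathrm{ne}$. These atoms are related by Lemma 4.2(3). Parts 1 and 2 of that lemma give $E[N]\doteq E'[N']:P[N]$. The two paths are exposed, with types $P[N]$ and $P'[N']$, so Lemma 4.2(3) relates them.

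*β-rules.* The induction hypotheses relate the two instances of the contractum. For the successor rule, this also uses the recursion argument just given. Expansion finishes the case.

*Subtyping.* The claims about $\sim$ come from the premises that both sides are types. Inclusion of $\approx$ and transitivity are Lemma 4.3(2) and (3). The rule $\mathsf S_A(M)\subseteq A$ follows from Lemma 4.3(2) and (left). Each other rule gives its namesake clause, after extending $\sigma$ by the quantified argument or tuple. ∎

We now return to untagged terms. Write $\mathrm{wh}_\Gamma$, $\mathrm{ty}_\Gamma$, $\mathrm{ne}_\Gamma$ and $\mathrm{nf}_\Gamma$ for the functions that tag their inputs by $\rho_\Gamma$, run the normalizer, and erase the result. Every term met in such a run is tagged by $\rho_{\Gamma'}$ for the current extension $\Gamma'$ of $\Gamma$. So the equations of Section 4.1 hold for these functions, with context lookup in place of tags and context extension in place of fresh atoms.

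Two well-formed contexts are *equivalent* if they declare the same variables in the same order, with types equivalent in the preceding part.

**Theorem 4.5 (Normalization).** Let $\Gamma,\Gamma'$ be equivalent, $\Gamma\vdash A\approx A'$, $\Gamma\vdash M:A$ and $\Gamma\vdash M':A$.

1. $\mathrm{wh}_\Gamma A$ and $\mathrm{nf}_\Gamma A$ are defined and equivalent to $A$. Also $\mathrm{nf}^A_\Gamma M$ is defined and equivalent to $M$ at $A$.
2. $\Gamma\vdash M\approx M':A$ if and only if $\mathrm{nf}^A_\Gamma M=\mathrm{nf}^{A'}_{\Gamma'}M'$. In particular, types are equivalent exactly when their normal forms agree.
3. If $\mathrm{wh}_\Gamma A$ is $\mathsf{Nat}$ or a path, then $\mathrm{wh}_\Gamma M$ is defined and equivalent to $M$ at $A$. It is a path or, at $\mathsf{Nat}$, possibly $0$ or $\mathsf{suc}\,N$ with $N:\mathsf{Nat}$.
4. If $\mathrm{wh}_\Gamma A$ is a Π or record type, then so is $\mathrm{wh}_\Gamma A'$, with the same list of labels in the record case. Their corresponding parts are equivalent under the preceding binders.

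*Proof.* We have $\Gamma\Vdash\rho_\Gamma\sim\rho_{\Gamma'}:\Gamma$ by induction on $\Gamma$. At each declaration, Theorem 4.4 relates the two tags and Lemma 4.2(3) relates the two atoms.

Apply Theorem 4.4 at $(\rho_\Gamma,\rho_{\Gamma'})$ and at $(\rho_\Gamma,\rho_\Gamma)$. Lemma 4.2 gives part 1 and the forward direction of part 2. The converse follows from part 1 and narrowing. Part 3 is read off clauses 3 and 4. For part 4, instantiate clause 5 or 6 at fresh atoms. ∎

**Lemma 4.6 (Subtyping inversion).** Let $A,B$ be types in $\Gamma$. Then $\Gamma\vdash A\subseteq B$ holds exactly when the condition in the first matching row holds.

| $\mathrm{wh}_\Gamma A$ | $\mathrm{wh}_\Gamma B$ | Condition |
|---|---|---|
| any | $\top$ | true |
| any | $\mathsf S_C(N)$ | $A\subseteq C$ and $z{:}A\vdash z\approx N:C$ |
| $\mathsf S_C(N)$ | any | $C\subseteq B$ |
| $\mathsf U_i$ | $\mathsf U_j$ | $i\le j$ |
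| $\mathsf{Nat}$ | $\mathsf{Nat}$ | true |
| path | path | $A\approx B$ |
| $\Pi(x{:}A_1).A_2$ | $\Pi(x{:}B_1).B_2$ | $B_1\subseteq A_1$ and $x{:}B_1\vdash A_2\subseteq B_2$ |
| $\{\Theta\}$ | $\{\Theta'\}$ | $L'\subseteq L$ and $\Theta\vdash F_\ell\subseteq F'_\ell$ for all $\ell\in L'$ |
| any | any | false |

*Proof.* Each condition is sufficient by the rules. In the second row, necessity follows from $\mathsf S_C(N)\subseteq C$ and singleton η.

In the later rows, Theorem 4.4 gives $A\rho_\Gamma\sqsubseteq B\rho_\Gamma$, and at most one clause of $\sqsubseteq$ fits the two heads. Instantiate its premises at the atoms of $\rho_{\Gamma,x:B_1}$ or $\rho_{\Gamma,\Theta}$ where needed. The declarative judgments contained in those premises are the stated condition. ∎

## 5 From Normalization to Type Checking

Read as a recursive program, Lemma 4.6 is a renormalizing subtyping algorithm.

**Theorem 5.1.** In $\mathsf R$ and $\mathsf{RS}$, subtyping between well-formed types is decidable.

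*Proof.* Test the conditions from left to right, taking fields in the order of $L'$, and stop at the first failure. By narrowing, each test is on well-formed inputs once the earlier tests have succeeded. Equivalences are decided by Theorem 4.5.

For termination, consider the sum of the ranks of $A\rho_\Gamma$ and $B\rho_\Gamma$. In the Π row, once $B_1\subseteq A_1$ is known, Theorem 4.4 and Lemma 4.3 make the new atom an element of both input types. In the record row, the earlier tests likewise make the atoms for $\Theta$ a tuple for $\Theta'_{<\ell}$. So every recursive call replaces one or both types by components, and the sum decreases. ∎

For a type $T$, compute $\mathrm{strip}\,T$ by taking its weak-head normal form and replacing $\mathsf S_C(N)$ by $\mathrm{wh}_\Gamma C$ for as long as possible. This terminates because the rank decreases, and $T\subseteq\mathrm{strip}\,T$. If $T\subseteq B$ where $B$ is a universe, Π type or record type, then Lemma 4.6 shows that $\mathrm{strip}\,T\subseteq B$ and that the two have the same type former.

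We define a partial function $\mathrm{pt}$ by recursion on terms. To *check* $N$ against $B$ is to test $\mathrm{pt}\,N\subseteq B$. A term $A$ is accepted as a type of level $i$ if $\mathrm{strip}(\mathrm{pt}\,A)=\mathsf U_i$. First compute a preliminary type $T$:

- For $\lambda(x{:}A).M$, accept $A$ as a type and take $\Pi(x{:}A).\mathrm{pt}\,M$.
- For $M\,N$, require $\mathrm{strip}(\mathrm{pt}\,M)=\Pi(x{:}B).C$, check $N$ against $B$, and take $C[N]$.
- For $M.\ell$, require $\mathrm{strip}(\mathrm{pt}\,M)=\{\Theta\}$ with $\ell\in L$, and take $F_\ell[M.{*}]$.
- For any other term, verify the premises of its typing rule in order and take the type in the conclusion. Formation rules use the least level that bounds the levels of the component types.

For the term $M$ under consideration, set $\mathrm{pt}\,M=T$ in $\mathsf R$ and $\mathrm{pt}\,M=\mathsf S_T(M)$ in $\mathsf{RS}$.

**Theorem 5.2.** In either system, let $A$ be a type in $\Gamma$. Then $\Gamma\vdash M:A$ if and only if $\mathrm{pt}\,M$ is defined and $\Gamma\vdash\mathrm{pt}\,M\subseteq A$. Hence typable terms have principal types, and type checking is decidable.

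*Proof.* Induction on $M$ shows that $M:\mathrm{pt}\,M$ whenever the latter is defined. It also shows that all subtyping tests have well-formed inputs, so the computation succeeds or fails in finite time.

For the other direction, use induction on the derivation of $M:A$. Rule (Sub) uses transitivity. For (Self), we have $\mathrm{pt}\,M\subseteq A$ by induction, and $z{:}\mathrm{pt}\,M\vdash z\approx M:A$ by singleton η. Therefore $\mathrm{pt}\,M\subseteq\mathsf S_A(M)$.

For the other rules, we show that the preliminary type is already a subtype of the derived type. Suppose an application was typed using $M:\Pi(x{:}B').C'$ and $N:B'$. Inversion gives $B'\subseteq B$ and $x{:}B'\vdash C\subseteq C'$. So the check of $N$ succeeds, and $C[N]\subseteq C'[N]$. For a projection, invert the record subtyping and substitute $M.{*}$. Abstractions use the Π rule and formation rules use cumulativity. In the remaining cases, the checks succeed by induction and the two types coincide.

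Finally, $\Gamma$ and $A$ can themselves be validated one declaration at a time. ∎

## 6 A Renormalization-Free Algorithm and its Correctness Proof

Throughout this section we work in $\mathsf R$.

### 6.1 The Algorithm

*Compatibility* is the least relation $\asymp$ on terms that satisfies the following rules.

- $\star\asymp W$ and $W\asymp\star$ for every $W$.
- $\lambda(x{:}V).W\asymp\lambda(x{:}V').W'$ if $W\asymp W'$.
- $\langle\theta\rangle_\Theta\asymp\langle\theta'\rangle_{\Theta'}$ if $\theta_\ell\asymp\theta'_\ell$ for all $\ell\in L\cap L'$.
- Every other constructor is treated by congruence. In particular, variables, universe levels, projection labels, and the label lists of record *types* must agree.

The *comparison* $\preccurlyeq$ on normal types is given by these rules.

- $V\preccurlyeq\top$, $\mathsf{Nat}\preccurlyeq\mathsf{Nat}$, and $\mathsf U_i\preccurlyeq\mathsf U_j$ if $i\le j$.
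- $p\preccurlyeq p'$ for paths with $p\asymp p'$.
- $\Pi(x{:}V_1).V_2\preccurlyeq\Pi(x{:}V'_1).V'_2$ if $V'_1\preccurlyeq V_1$ and $V_2\preccurlyeq V'_2$.
- $\{\Theta\}\preccurlyeq\{\Theta'\}$ if $L'\subseteq L$ and $F_\ell\preccurlyeq F'_\ell$ for all $\ell\in L'$.

The absence of singletons has two consequences that we use throughout.

First, $\mathrm{unf}$ never changes a path. So $\mathrm{wh}_\Gamma M$, when defined, is the ordinary weak-head β-normal form and does not depend on $\Gamma$. We drop its subscript.

Second, for a well-typed path $p$, the definitions give $\mathrm{ty}_\Gamma\,p=\mathrm{pt}\,p$. By Theorem 5.2, this is a least type of $p$, and the subterms of $p$ have the types at which $\mathrm{ne}_\Gamma$ normalizes them. In particular $\mathrm{ne}_\Gamma\,p$ is defined.

### 6.2 Meets

The index $k$ ranges over $\{1,2\}$.

**Definition 6.1.** In a context $\Delta$, a type $A$ is a *maximum* of $A_1,A_2$ if $A_k\subseteq A$ for both $k$, and $A\subseteq A_k$ for at least one $k$. We call such a $k$ *tight*. A *minimum* is defined dually.

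A context $\Delta$ is a *meet* of $\Gamma_1,\Gamma_2$ if it refines both, and $\Delta(x)$ is a minimum of $\Gamma_1(x),\Gamma_2(x)$ in $\Delta$ for every $x$ declared in both.

Every well-formed context is a meet of two copies of itself. If $A_1\approx A_2$, then $A_1$ is both a maximum and a minimum of the pair.

The next lemma says that η-expansion preserves maxima and that elimination preserves minima. All its judgments are in $\Delta$. When the types involved have Π or record heads, we name their weak-head normal forms $\Pi(x{:}B).C$ and $\Pi(x{:}B_k).C_k$, or $\{\Theta\}$ and $\{\Theta^k\}$.

**Lemma 6.2 (Propagation).** Let $A$ be a maximum of $A_1,A_2$.

1. If $\mathrm{wh}\,A=\top$, then $\mathrm{wh}\,A_k=\top$ for some $k$. Otherwise the three weak-head normal forms have the same type former or are all paths.
2. In the Π case, $B$ is a minimum of $B_1,B_2$. Under $x:B$, the type $C$ is a maximum of $C_1,C_2$.
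3. In the record case, $L=L^1\cap L^2$ as sets. Let $M_k:A_k$ and $\ell\in L$, and suppose $M_1.{*}\approx M_2.{*}:\Theta_{<\ell}$. Then $F_\ell[M_1.{*}]$ is a maximum of the two types $F^k_\ell[M_k.{*}]$.

Let $T$ be a minimum of $T_1,T_2$.

4. If both $T_k$ have Π heads, so does $T$, and $B$ is a maximum of $B_1,B_2$. If also $N_k:B_k$ and $N_1\approx N_2:B$, then $C[N_1]$ is a minimum of the $C_k[N_k]$.
5. If both $T_k$ have record heads containing $\ell$, so does $T$. If also $q_1\approx q_2:T$, then $F_\ell[q_1.{*}]$ is a minimum of the $F^k_\ell[q_k.{*}]$.

*Proof.* Apply Lemma 4.6 to the three given subtypings. This gives part 1 and the other claims about heads.

In part 2, we get $B\subseteq B_k$ and $x{:}B\vdash C_k\subseteq C$. For tight $k$ we also get $B_k\subseteq B$ and $x{:}B_k\vdash C\subseteq C_k$. Narrow the last judgment to $x:B$.

In part 3, we get $L\subseteq L^k$, with equality for tight $k$. Substituting $M_k.{*}$ into $\Theta^k\vdash F^k_\ell\subseteq F_\ell$ gives
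$$F^k_\ell[M_k.{*}]\subseteq F_\ell[M_k.{*}]\approx F_\ell[M_1.{*}],$$
where the equivalence is Lemma 3.1(4). For tight $k$, substitute into $\Theta\vdash F_\ell\subseteq F^k_\ell$ to get the converse. This is allowed because $M_k:A$.

In part 4, we get $B_k\subseteq B$ and $x{:}B_k\vdash C\subseteq C_k$. Hence $C[N_1]\approx C[N_k]\subseteq C_k[N_k]$. For tight $k$, we also get $B\subseteq B_k$ and $x{:}B\vdash C_k\subseteq C$, which give the converses.

In part 5, $q_k$ has both types $T$ and $T_k$. Substituting $q_k.{*}$ into the field subtypings gives $F_\ell[q_1.{*}]\approx F_\ell[q_k.{*}]\subseteq F^k_\ell[q_k.{*}]$, and the converse for tight $k$. ∎

### 6.3 Compatibility Decides Equivalence in a Meet

We repeatedly compare two finite lists of conditions *in order*. That is, to prove $\bigwedge_jP_j\iff\bigwedge_jQ_j$, we prove each $P_j\iff Q_j$ assuming that the earlier conditions hold. This suffices, as one sees by considering the first failure.

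**Lemma 6.3 (Meet lemma).** Let $\Delta$ be a meet of $\Gamma_1,\Gamma_2$.

1. If $p_k$ is a well-typed path in $\Gamma_k$, then
$$\mathrm{ne}_\Delta\,p_1=\mathrm{ne}_\Delta\,p_2\iff\mathrm{ne}_{\Gamma_1}p_1\asymp\mathrm{ne}_{\Gamma_2}p_2.$$
When these hold, put $T=\mathrm{ty}_\Delta\,p_1$. Then in $\Delta$ we have $T\approx\mathrm{ty}_\Delta\,p_2$ and $p_1\approx p_2:T$, and $T$ is a minimum of the $\mathrm{ty}_{\Gamma_k}p_k$.
2. If $A_k$ is a type in $\Gamma_k$, then
$$\Delta\vdash A_1\approx A_2\iff\mathrm{nf}_{\Gamma_1}A_1\asymp\mathrm{nf}_{\Gamma_2}A_2.$$
3. If $\Gamma_k\vdash M_k:A_k$ and $A$ is a maximum of $A_1,A_2$ in $\Delta$, then
$$\Delta\vdash M_1\approx M_2:A\iff\mathrm{nf}^{A_1}_{\Gamma_1}M_1\asymp\mathrm{nf}^{A_2}_{\Gamma_2}M_2.$$

*Proof.* We use induction on the total size of the two normal forms on the right. At each size, we prove the parts in the order listed. By narrowing, all the data are well typed in $\Delta$.

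*Part 1.* Both sides fail unless the paths are the same variable, or end in frames of the same kind, with the same label in the case of projections. For a variable, the claims are the definition of a meet.

Otherwise write $p_k=E_k[q_k]$. By induction, the two conditions for $q_1,q_2$ are equivalent. If they fail, so do both conditions for $p_1,p_2$. So assume they hold. Then $T'=\mathrm{ty}_\Delta\,q_1$ is a minimum of the $\mathrm{ty}_{\Gamma_k}q_k$, it is equivalent to $\mathrm{ty}_\Delta\,q_2$, and $q_1\approx q_2:T'$.

- *Application, $p_k=q_k\,N_k$.* Apply Lemma 6.2(4) to $T'$. By Theorem 4.5(2) and (4), the two arguments receive the same normal form in $\Delta$ exactly when $\Delta\vdash N_1\approx N_2:B$. Since $B$ is a maximum of $B_1,B_2$, part 3 says that this holds exactly when the $\mathrm{nf}^{B_k}_{\Gamma_k}N_k$ are compatible. In that case $T=C[N_1]$ is the required minimum. The two equivalences follow from Theorem 4.5(4), Lemma 3.1(4) and congruence.
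- *Projection.* Both conditions hold. The minimum is given by Lemma 6.2(5), and the equivalences follow as for application.
- *Recursion, with motives $P_k$.* Compare the motives, the base cases and the step cases, in order. By Theorem 4.5(2), equality of their normal forms over $\Delta$ amounts to their equivalence. For the motives, apply part 2 after adding $x:\mathsf{Nat}$ to all three contexts. Once the motives are equivalent, $\Delta,y{:}\mathsf{Nat},r{:}P_1[y]$ is a meet of the $\Gamma_k,y{:}\mathsf{Nat},r{:}P_k[y]$. The corresponding branch types are also equivalent, so part 3 applies to both branches. If all comparisons succeed, congruence gives $p_1\approx p_2:P_1[q_1]$, and $P_1[q_1]\approx P_2[q_2]$ gives the other claims.

*Part 2.* The normal form of a type is never $\star$. In every context, its head is that of the weak-head normal form. So both sides fail if these heads differ, counting universe levels and label lists as part of the head. Equal constants satisfy both sides. Two paths are handled by part 1 and Theorem 4.5(2).

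For Π types, Theorem 4.5(4) and congruence reduce the left side to $B_1\approx B_2$ and $x{:}B_1\vdash C_1\approx C_2$. Compare these in order. Once the first holds, $\Delta,x{:}B_1$ is a meet of the $\Gamma_k,x{:}B_k$, so the induction hypothesis applies to the second. Record types are treated in the same way, field by field.

*Part 3.* We consider the cases for $\mathrm{wh}\,A$, using Lemma 6.2(1).

- *Top.* The left side holds by η. One of the two normal forms is $\star$, so the right side holds too.
- *Universe.* Use part 2 and Theorem 4.5(2).
- *$\mathsf{Nat}$ or a path.* By Theorem 4.5(2) and (3), it suffices to inspect the $\mathrm{wh}\,M_k$. Two zeros satisfy both sides. Two successors use the induction hypothesis, and two paths use part 1. In any other case both sides fail.
- *Π type.* By η and congruence, the left side is equivalent to $\Delta,x{:}B\vdash M_1\,x\approx M_2\,x:C$. By Lemma 6.2(2), this context is a meet of the $\Gamma_k,x{:}B_k$, and $C$ is a maximum of the $C_k$. Apply the induction hypothesis to the bodies of the two normal forms.
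- *Record type.* The left side is equivalent to the conjunction of $M_1.\ell\approx M_2.\ell:F_\ell[M_1.{*}]$ over $\ell\in L$. By Lemma 6.2(3), $L=L^1\cap L^2$, so these are exactly the fields that $\asymp$ compares. Compare them in the order of $L$. The same lemma supplies the maximum needed for the induction hypothesis at each field. ∎

### 6.4 Soundness and Completeness

**Lemma 6.4.** Let $\Delta$ be a meet of $\Gamma_1,\Gamma_2$. Let $A$ be a type in $\Gamma_1$ and $B$ a type in $\Gamma_2$. Then
$$\Delta\vdash A\subseteq B\iff\mathrm{nf}_{\Gamma_1}A\preccurlyeq\mathrm{nf}_{\Gamma_2}B.$$

*Proof.* We use induction on the total size of the two normal forms, and unfold the left side by Lemma 4.6. The rows for $\top$, universes, $\mathsf{Nat}$ and mismatched heads agree with the definition of $\preccurlyeq$. The row for paths is Lemma 6.3(2).

For Π types, compare the two conditions in order. The induction hypothesis applies to $B_1\subseteq A_1$, because being a meet is symmetric in $\Gamma_1,\Gamma_2$. Once this condition holds, $\Delta,x{:}B_1$ is a meet of $\Gamma_1,x{:}A_1$ and $\Gamma_2,x{:}B_1$. The second side is tight at $x$. So the induction hypothesis applies to the output types.

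For record types, both sides require $L'\subseteq L$. Compare the fields in the order of $L'$. Suppose $\Delta,\Theta\vdash F_m\subseteq F'_m$ for all $m$ before $\ell$ in $L'$. Then $\Delta,\Theta$ refines both $\Gamma_1,\Theta_{<\ell}$ and $\Gamma_2,\Theta'_{<\ell}$. It is a meet of them, because the first side is tight at each shared field variable. These are the contexts in which $F_\ell$ and $F'_\ell$ were normalized, so the induction hypothesis applies. ∎

For the cost bound we use a unit-cost RAM. Inputs are syntax trees of total size $n$, bound variables point to their binders, and labels and free variables are numbered at most $n$.

**Theorem 6.5 (Main theorem).** For all types $A,B$ in a well-formed context $\Gamma$ of $\mathsf R$,
$$\Gamma\vdash A\subseteq B\iff\mathrm{nf}_\Gamma A\preccurlyeq\mathrm{nf}_\Gamma B.$$
Given the two normal forms, the right side is decidable in time linear in their total size.

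*Proof.* Take $\Delta=\Gamma_1=\Gamma_2=\Gamma$ in Lemma 6.4.

The rules for $\preccurlyeq$ and $\asymp$ need no backtracking and visit each node at most once. Link binders when they are paired, so that two variables can be compared in constant time. To match two lists of fields, enter one list in an array indexed by labels, look up the other, and clear the entries before recursing. This costs the sum of the two lengths. The total cost is $O(n)$. ∎

## 7 A Lower Bound for Singletons

Theorem 6.5 has no counterpart for $\mathsf{RS}$, whatever comparison is used.

Write $\bar n$ for the numeral of $n$. A function $f:\mathbb N\to\mathbb N$ is *definable in $\mathsf R$* if some closed $G:\mathsf{Nat}\to\mathsf{Nat}$ of $\mathsf R$ satisfies $G\,\bar n\approx\overline{f(n)}:\mathsf{Nat}$ for all $n$. Definable functions are closed under composition. Since $\mathsf R$ contains Gödel's System T, they include all primitive recursive functions and Ackermann's function.

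Let $V_n=\Pi(x:\mathsf S_{\mathsf{Nat}}(\bar n)).\mathsf{Nat}$. This closed type is its own normal form.

**Theorem 7.1.** Let $t$ be definable in $\mathsf R$. No Turing machine, running in at most $t(m)$ steps on inputs of length $m$, decides $V\subseteq V_n$ in $\mathsf{RS}$ for all $n$ and all closed, singleton-free normal types $V$.

*Proof.* Let $G$ define a function $f$, and put
$$H(N)=\mathsf{rec}(z.\mathsf U_0,\mathsf{Nat},y\,r.\top,N),\qquad V_G=\mathrm{nf}\big(\Pi(x{:}\mathsf{Nat}).H(G\,x)\big).$$
The type $V_G$ is closed and singleton-free. By Theorem 4.5 and Lemma 4.6, $V_G\subseteq V_n$ holds exactly when
$$x:\mathsf S_{\mathsf{Nat}}(\bar n)\vdash H(G\,x)\subseteq\mathsf{Nat}.$$
In this context $x\approx\bar n:\mathsf{Nat}$. So $H(G\,x)$ is equivalent to $\mathsf{Nat}$ if $f(n)=0$, and to $\top$ otherwise. Lemma 4.6 excludes $\top\subseteq\mathsf{Nat}$. Therefore
$$V_G\subseteq V_n\iff f(n)=0.\tag{1}$$

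We finish by the usual diagonal argument. Suppose a machine as in the statement exists. Fix a primitive recursive enumeration $s_0,s_1,\dots$ of all strings. Let $f(n)=1$ if the machine accepts the input $(s_n,V_n)$ within $t(m)$ steps, where $m$ is the length of that input. Let $f(n)=0$ otherwise.

Bounded simulation is primitive recursive, so $f$ is defined by some $G$. Choose $n$ such that $s_n$ encodes $V_G$. By (1), the machine accepts $(V_G,V_n)$ exactly when $f(n)=0$. By the definition of $f$, it accepts exactly when $f(n)=1$. This is a contradiction. ∎

Theorems 6.5 and 7.1 both measure the work that remains *after* normalization. Neither bounds the cost of normalization itself.

## 8 Related Work

*Contravariant Π subtyping.* The closest work is that of Jiang and Hu [2026], which extends the McTT kernel [Jang et al. 2025]. The problem of avoiding renormalization and the idea of ignoring λ-annotations are theirs. They prove completeness by running two normalizations in lockstep. Width subtyping breaks that correspondence, and Lemma 6.3 takes its place.

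Fridlender and Pagano [2013] compare normal forms in a theory without η. Abel, Vezzosi and Winterhalter [2017] interleave subtyping with weak-head normalization, as our Section 5 does. Liu and Weirich [2026] verify an untyped algorithm with η for functions and pairs, for a Π rule that compares output types under the larger input type.

*Records.* Betarte and Tasistro [1998] and Coquand, Pollack and Takeyama [2005] study dependent records with subtyping in logical frameworks. Our record rule follows this tradition. Laurent, Lennon-Bertrand and Maillard [2024] relate subsumptive and coercive subtyping in MLTT, using non-dependent records with width and depth subtyping as their base instance. Hu [2026] adds named record types with η to McTT, alongside modules and covariant universe subtyping. We know of no earlier complete comparison for dependent records with η and width subtyping that uses neither a context nor evaluation.

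*Singletons and top.* Subtyping with singleton types is due to Aspinall [1995]. Stone and Harper [2006] decide equivalence for singletons with Π, Σ and subtyping. We take from these works the use of singletons as principal types, and from the latter the unfolding of paths.

Abel, Coquand and Pagano [2011] treat singletons with one universe, without a primitive subtyping judgment. They note that it is unclear whether the method of Stone and Harper extends to type-level computation. Theorem 5.2 covers singletons together with subtyping, dependent records and large elimination. Coquand's checker Unit [2026] implements records with fixed fields and cumulative universes, without a correctness proof for its conversion algorithm.

Equating all terms at the top type follows Cardelli et al. [1991]. The non-transitive relation $\asymp$ resembles consistency in gradual typing [Siek and Taha 2006], although here it gives an exact test.

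## 9 Conclusion

Subtyping can be decided without renormalization for dependent records with η and with width, depth and permutation subtyping, even in the presence of a top type. This settles the Σ and record cases left open by Jiang and Hu. Narrowing may change the shape of a normal form, but in a meet of contexts the relevant fields are exactly those that both normal forms retain. With singletons, the theory stays decidable, while the comparison of normal forms exceeds every time bound definable in $\mathsf R$.

Unlike the development of Jiang and Hu, ours uses meta-level substitution and is not mechanized. We have not treated inclusions between base types or subtyping for inductive types.
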